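# A Sharp Threshold for Segmentation by Isotropic Nonconvex Nonsmooth Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A concave penalty $\varphi$ on the Euclidean norm of the discrete gradient is expected to produce images made of constant regions. We decide when this holds for fine-grid limits of global minimizers on periodic two-dimensional grids. The potential is strictly concave, has finite slope at zero and positive slope at infinity, and $-\varphi''(t)$ is of order $t^{q-2}$ near zero, with $1<q\le2$. Derivatives along the axes are computed by any difference formula of order $k$ whose symbol vanishes only at zero frequency. If $q\le 2-1/(2k+1)$, every limit has finitely many constant regions and contours of finite length, for all data and all bounded observation operators that do not annihilate constants. For larger $q$, and a small enough regularization weight, there are denoising data for which no limit is piecewise constant, even with countably many pieces. The threshold is $5/3$ for forward differences, and potentials with finite curvature at zero lie above it at every order. Above the threshold we find the sharp exponent of the variation carried by faint edges.

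**Index Terms**—Dispersive estimates, finite differences, image restoration, nonconvex nonsmooth regularization, segmentation, total variation.

## I. INTRODUCTION

Let $g$ be a noisy observation of an image through a linear operator $H$. We identify a periodic $n\times n$ image $f$ with a function on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ that is constant on each pixel. The restoration is defined by minimizing

$$J_n(f)=\|Hf-g\|^2+\beta\,\Phi_n(f),\qquad \Phi_n(f)=\frac1n\sum_x\varphi(|\mathrm Df(x)|).\tag{1}$$

Here $\beta>0$, $\varphi$ is a potential function (PF), $|\cdot|$ is the Euclidean norm, and

$$\mathrm Df(x)=\Big(\sum_{|r|\le R}a_rf(x+re_1),\ \sum_{|r|\le R}a_rf(x+re_2)\Big)\tag{2}$$

is a discrete gradient with real coefficients. The factor $1/n$ keeps the cost of a given contour of order one as the grid is refined.

### A. Constant Regions and the Euclidean Norm

Concave PFs with a corner at zero were advocated in [2] for the recovery of discontinuities. When the PF acts on each scalar difference separately, the nonzero differences of a local minimizer stay away from zero under suitable conditions [3], [4].

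Nikolova, Ng and Tam [1] applied the PF to the Euclidean norm, with rotation invariance in view. They concluded that minimizers are again segmented images, whatever $H$ may be. The bound in their Theorem 2, however, is defined through the number of nonzero gradients of the minimizer and the smallest of them. It therefore does not tell whether constant regions persist at high resolution. Later lower bounds for the isotropic model [5] also concern a fixed grid.

Continuum versions of nonconvex total variation are examined in [6]. For a prescribed concave jump cost on an interval, and continuous data, minimizers have finitely many jumps [7]. In (1) the jump cost is not prescribed. It results from an optimization over edge profiles on the lattice, as in other discrete free-discontinuity models [9]. For convex total variation, forward differences are known to blur oblique edges [8].

We show that the competition between this blurring and the concavity of $\varphi$ decides whether (1) segments, and we locate the transition exactly. Section II states the results on minimizers. Section III determines the cost of a faint edge; its main step is a dispersive estimate in which the direction along the edge serves as time. Section IV concludes, and all proofs are in the Appendix.

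## II. STRUCTURE OF THE RESTORED IMAGES

We work under the following assumptions.

**H1:** $H$ is a bounded linear operator from $L^2(\mathbb T^2)$ to a Hilbert space, and $H1\ne0$.

**H2:** The symbol $p(\xi)=\sum_r a_re^{ir\xi}$ has no zero in $(0,2\pi)$, and
$$p(\xi)=i\xi+\kappa(i\xi)^{k+1}+O(\xi^{k+2}),\qquad k\ge1,\quad\kappa\ne0 .$$

**H3:** $\varphi$ is continuous on $[0,\infty)$ and $\mathcal C^2$ on $(0,\infty)$, with $\varphi(0)=0$, $\varphi'(0^+)=1$ and $\varphi''<0$. For some $q\in(1,2]$, the ratio $-\varphi''(t)/t^{q-2}$ lies between two positive constants on $(0,1]$.

**H4:** $\alpha:=\lim_{t\to\infty}\varphi'(t)>0$.

Remark 1 below explains how to relax H4. Put

$$q_*=2-\frac1{2k+1},\qquad \gamma=\frac{2k(q-1)}{2k+1-q}-1.\tag{3}$$

Then $\gamma\le0$ exactly when $q\le q_*$. Moreover $\gamma\le1$, with equality only for $(k,q)=(1,2)$.

**TABLE I. Difference formulas satisfying H2**

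| Coefficients | $k$ | $q_*$ | $\gamma$ for $q=2$ |
|---|---|---|---|
| $(a_0,a_1)=(-1,1)$ | 1 | $5/3$ | $1$ |
| $(a_0,a_1,a_2)=(-3,4,-1)/2$ | 2 | $9/5$ | $1/3$ |
| $(a_{-1},\dots,a_2)=(-2,-3,6,-1)/6$ | 3 | $13/7$ | $1/5$ |

A *restored image* is an $L^1$ limit point, as $n\to\infty$, of global minimizers of $J_n$. By Lemma 3, restored images exist, are bounded, and have bounded variation.

We use the theory of $BV$ functions as presented in [10]. The measure $\nabla u$ has total mass $\mathrm{TV}(u)$. The jump set is $S_u$, with traces $u^-<u^+$, contrast $[u]=u^+-u^-$ and normal $\nu_u$ pointing toward $u^+$. The remaining, diffuse part of $\nabla u$ is $\tilde\nabla u$, and its total mass is $\|\tilde\nabla u\|$. Integrals over curves are taken with respect to length $\mathcal H^1$.

A *region* of $u$ is a set of positive area and finite perimeter on which $u$ is constant, and whose reduced boundary lies in $S_u$ up to a set of zero length. In Theorems 1 and 2, $T$ bounds the oscillation of $u$, and $C$ depends only on $\varphi$, $\mathrm D$ and $T$.

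*Theorem 1:* Assume H1–H4 and $q\le q_*$. For all $g$ and $\beta>0$, every restored image $u$ takes finitely many values. It has at most $2+C\|H\|^4/\beta^2$ disjoint regions, and $\mathcal H^1(S_u)\le C\|H\|^2/\beta$.

Above the threshold, we measure the variation that is not carried by edges of contrast greater than $t$:

$$V_u(t)=\|\tilde\nabla u\|+\int_{S_u\cap\{[u]\le t\}}[u].$$

*Theorem 2:* Assume H1–H4 and $q>q_*$. For all $g$ and $\beta>0$, every restored image $u$ has the following properties.

i) $V_u(t)\le C\|H\|^2\beta^{-1}\,t^{1-\gamma}$ for $0<t\le1$.

ii) The essential range of $u$ has upper box dimension at most $2\gamma$.

iii) $\tilde\nabla u=0$ if $(k,q)\ne(1,2)$. The same holds for $(k,q)=(1,2)$ if $H$ is compact.

Both theorems are proved in Appendix F. The absence of a diffuse part does not imply that $u$ is made of constant regions, because jumps may accumulate on a set of positive area. The next result, proved in Appendix G, shows that this happens.

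*Theorem 3:* Assume H2–H4 and $q>q_*$. Let $H$ be the identity and $P>1/\gamma$. For every sufficiently small $\beta>0$:

i) There is a bounded $g\in BV$ such that every restored image $u$ equals $g$ on a set $K$ of positive area, and $|K\cap\{g=s\}|=0$ for every $s$. Thus $u$ is not piecewise constant, even with countably many pieces. Moreover, $V_u(t)\ge c\,t^{1-1/P}$ for some $c>0$ and all small $t$.

ii) There is a $g\in\mathcal C^\infty$ for which every restored image takes infinitely many values.

Hence neither the threshold in Theorem 1 nor the exponent in Theorem 2(i) can be improved.

*Remark 1:* Suppose that $\varphi$ is increasing and satisfies H3 but not H4, and consider a uniformly bounded sequence of global minimizers. Multiply $\varphi''$ by a continuous function with values in $[1/2,1]$, equal to $1$ on an interval $[0,T']$ containing all their gradient norms and to $1/2$ near infinity. The resulting PF satisfies H3 and H4, dominates $\varphi$, and agrees with it on $[0,T']$. The sequence therefore minimizes the modified energy, and Theorems 1 and 2 apply to its limit points.

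For forward differences and $H$ the identity, truncation bounds all minimizers by $\|g\|_\infty$. The data of Theorem 3 satisfy $\|g\|_\infty\le1$. So for forward differences, Theorem 3 holds for increasing PFs without H4.

*Example 1:* Take forward differences. The PF $t/(1+t)$, which is of the type used in the experiments of [1], has $q=2$. By Remark 1, it does not always segment. On the other hand,
$$\varphi(t)=\frac t2+\frac{t}{2(1+t^{\theta})},\qquad 0<\theta\le1,$$
satisfies H3 and H4 with $q=1+\theta$. It yields finitely many regions for all $g$, all $\beta$ and all $H$ satisfying H1 if and only if $\theta\le2/3$.

## III. THE COST OF AN EDGE

Assumptions H1–H4 are in force from now on.

### A. Edge Profiles

For a unit vector $\nu$, let $\chi_\nu$ be the indicator of $\{x\cdot\nu>0\}$. Let $Q_\ell$ be the square of side $\ell$, centered at the origin, with a side parallel to $\nu$. A *profile of length* $\ell$ is a function $v:\mathbb Z^2\to\mathbb R$ equal to $\chi_\nu$ outside $Q_\ell$. Write

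$$\Sigma_\ell=\{x\in\mathbb Z^2:|x\cdot\nu^\perp|\le\ell/2+R\},\qquad\langle F\rangle=\frac1\ell\sum_{x\in\Sigma_\ell}F(x).$$

The cost per unit length of an edge of contrast $t$, and the saving relative to total variation, are

$$\sigma(t,\nu)=\liminf_{\ell\to\infty}\ \inf_v\ \langle\varphi(t|\mathrm Dv|)\rangle,\qquad \Delta(t,\nu)=t-\sigma(t,\nu).\tag{4}$$

For $u\in BV(\mathbb T^2)$, put

$$\mathcal E(u)=\|\tilde\nabla u\|+\int_{S_u}\sigma([u],\nu_u).\tag{5}$$

Functionals of this form are studied in [11].

*Lemma 1:*

i) If $\ell\to\infty$ along a sequence and $\ell^{-2}\sum_{Q_\ell}|v_\ell-\chi_\nu|\to0$, then $\liminf\ell^{-1}\sum_{Q_\ell}\varphi(t|\mathrm Dv_\ell|)\ge\sigma(t,\nu)$.

ii) The function $\sigma$ is continuous, even in $\nu$ and concave in $t$, with $\sigma(0,\nu)=0$ and $\partial_t\sigma\ge\alpha$.

iii) If $v$ is constant on the cells of a finite polygonal partition of $\mathbb T^2$, there are images $f_n\to v$ in $L^2$ with $\limsup\Phi_n(f_n)\le\mathcal E(v)$.

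### B. Faint Edges

Spreading an edge over $W$ pixels leaves a discretization penalty of order $tW^{-2k}$. Concavity saves an amount of order $t^qW^{1-q}$. Balancing the two suggests a net saving of order $t^{2+\gamma}$. The next theorem confirms this exponent.

*Theorem 4:*

i) For each $T>0$ there are $c,C>0$ such that, for all $\nu$ and $0<t\le T$,
$$ct^{2+\gamma}\le\Delta(t,\nu)\le Ct^q,\qquad \partial_t^2\sigma(t,\nu)\le-ct^\gamma .$$
The last inequality is meant in the sense of distributions.

ii) There is a finite set of directions such that, on every compact arc avoiding it and for every $\varepsilon>0$, we have $\Delta(t,\nu)\le C_\varepsilon t^{2+\gamma-\varepsilon}$ for $0<t\le1$.

In particular, $\sigma\le t$ and $\sigma$ is $1$-Lipschitz in $t$.

The difficulty lies in (ii), because a profile may overshoot, oscillate, or vary along the edge. Define its *excess* by
$$e(v)=\langle|\mathrm Dv|-\nu\cdot\mathrm Dv\rangle\ge0 .$$
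The following lemma says that every profile with small excess is spread out.

*Lemma 2:* There is a finite set of directions such that the following holds, with a uniform constant, on every compact arc avoiding it. If profiles with lengths tending to infinity satisfy $e(v)\to\bar e\le1$, then for every $W\ge2$,

$$\limsup\big\langle\min\{|\mathrm Dv|,|\mathrm Dv|^2\}\big\rangle\le C\big(W^{-1}+W^{k-1}\sqrt{\bar e}\,\big)\log W.\tag{6}$$

### C. Consequences for Minimizers

*Lemma 3:* Global minimizers of $J_n$ exist and form a relatively compact set in $L^1$. Every restored image is bounded and minimizes $\|Hu-g\|^2+\beta\mathcal E(u)$ over $BV(\mathbb T^2)$.

We compare a restored image with the images obtained by rounding one band of gray levels at a random threshold. Rounding of this kind is a standard tool in labeling problems [12]. Write $\gamma_+=\max\{\gamma,0\}$.

*Lemma 4:* Let $u$ be a restored image with oscillation at most $T$. For $b\in\mathbb R$ and $0<t\le2$, put $w=\min\{(u-b)_+,t\}$ and $A=\{b<u<b+t\}$. Let $H_A$ be the restriction of $H$ to $L^2(A)$. Then

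$$t\|\tilde\nabla w\|+\int_{S_u}[w](t-[w])\le \frac{C\|H_A\|^2}{\beta\,t^{\gamma_+}}\int_{\mathbb T^2} w(t-w),\tag{7}$$

where $C$ depends only on $\varphi$, $\mathrm D$ and $T$.

## IV. CONCLUDING REMARKS

Under H1–H4, fine-grid limits of global minimizers of (1) are always segmented if and only if $q\le2-1/(2k+1)$. The fast schemes of [1] require finite curvature at zero, so that the PF is the sum of $|t|$ and a $\mathcal C^2$ function. This means $q=2$, which exceeds the threshold at every order. For such PFs, a formula of order two already removes the diffuse variation, but no formula satisfying H2 guarantees constant regions.

We have not treated nonperiodic boundary conditions, PFs with infinite slope at zero, or local minimizers of $J_n$. Theorem 1 does not give a data-independent lower bound on contrast, and we do not claim that the dimension bound in Theorem 2(ii) is optimal.

## APPENDIX

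### A. Proof of Lemma 1

The first component of $\mathrm D(v-\chi_\nu)$ sums to zero along each row, and the second along each column. Counting the rows and columns that cross the edge of $\chi_\nu$ inside $\Sigma_\ell$ gives, for every profile,

$$\langle\nu\cdot\mathrm Dv\rangle=1+O(1/\ell).\tag{8}$$

i) Take a smooth cutoff $0\le\zeta\le1$, compactly supported in the interior of $Q_1$ and equal to one on $Q_{1-\eta}$. Put $\zeta_\ell=\zeta(\cdot/\ell)$. Then $v'=\zeta_\ell v_\ell+(1-\zeta_\ell)\chi_\nu$ is a profile. Since $\varphi$ is increasing, subadditive and $1$-Lipschitz,
$$\langle\varphi(t|\mathrm Dv'|)\rangle\le\frac1\ell\sum_{Q_\ell}\varphi(t|\mathrm Dv_\ell|)+Ct\Big(\eta+\frac1\ell\Big)+\frac{C_\eta t}{\ell^2}\sum_{Q_\ell}|v_\ell-\chi_\nu| .$$
Let $\ell\to\infty$ and then $\eta\to0$.

ii) Infima and lower limits preserve concavity. The sharp profile gives $\sigma\le Ct$. The slope bound follows from $\varphi'\ge\alpha$ and (8). Applying (i) to $1-v$ gives evenness.

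Fix a profile $v$ of length $\ell$ for $\nu$, and let $\nu'$ be close to $\nu$. Choose lattice points within distance one of the line $x\cdot\nu'=0$, at spacing $\ell(1+C|\nu-\nu'|)+C$ up to rounding. Overwrite $\chi_{\nu'}$ by translates of $v$ in the corresponding translates of $Q_\ell$. Each joint involves $O(1+\ell|\nu-\nu'|)$ pixels. The cost per unit length is therefore at most
$$\langle\varphi(t|\mathrm Dv|)\rangle+Ct(|\nu-\nu'|+1/\ell).$$
By (i), $\sigma(t,\nu')\le\sigma(t,\nu)+Ct|\nu-\nu'|$. Continuity follows.

iii) Sample $v$ on the grid, and perform the same tiling with $\nu'=\nu$ along each side of the partition. The vertices cost $O(\ell/n)$. Let $n\to\infty$, take longer and nearly optimal profiles, and extract a diagonal sequence. ∎

### B. Proof of Lemma 2

*Step 1: An evolution equation along the edge.* Write points as $s\nu+\tau\nu^\perp$ and frequencies as $\zeta=\xi\nu+\omega\nu^\perp$. Regard lattice functions as sums of Dirac masses on $\mathbb R^2$. The symbols of $\nu\cdot\mathrm D$ and $\nu^\perp\cdot\mathrm D$ are
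$$N=\nu_1p(\zeta_1)+\nu_2p(\zeta_2),\qquad L=-\nu_2p(\zeta_1)+\nu_1p(\zeta_2).$$
Since $L=i\omega+O(|\zeta|^{k+1})$, the analytic implicit function theorem and division give, near the origin,
$$L=(i\omega+\Lambda(\xi))A_1,\qquad N=N_0(\xi)+A_2L.$$
Here all functions are analytic, $A_1\neq0$, $N_0(\xi)=i\xi+O(\xi^2)$, and
$$\Lambda(\xi)=\kappa\nu_1\nu_2(\nu_2^k-\nu_1^k)(i\xi)^{k+1}+O(\xi^{k+2}).$$

Because the $a_r$ are real, $\operatorname{Re}\Lambda$ is even. Its Taylor coefficients are analytic in $\nu$. Exclude the zeros of $\nu_1\nu_2(\nu_2^k-\nu_1^k)$. Exclude also the zeros of the first coefficient of $\operatorname{Re}\Lambda$ that does not vanish identically in $\nu$, if there is one. This removes finitely many directions.

After reversing $\tau$ if necessary, $\operatorname{Re}\Lambda$ is nonnegative and nondecreasing in $|\xi|$ near zero. In addition,

$$\operatorname{Re}\Lambda\ge c|\xi|^{k+1}\quad(k\text{ odd}),\qquad|\operatorname{Im}\Lambda''|\ge c|\xi|^{k-1}\quad(k\text{ even}).\tag{9}$$

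Choose a Schwartz function $\phi\ge0$ with $\int\phi=1$ and $\phi(0)>0$, whose spectrum lies in a sufficiently small neighborhood of zero. Define $F$ and $G$ by
$$\hat F=\hat\phi N_0\hat v,\qquad\hat G=\hat\phi A_1^{-1}L\hat v .$$
With $\Lambda$ and $N_0$ acting as Fourier multipliers in $s$,

$$\partial_\tau F+\Lambda F=N_0G.\tag{10}$$

Put $m=\phi*|\mathrm Dv|\ge0$ and $h=m-F$. Then $G$ is a Schwartz convolution of $\nu^\perp\cdot\mathrm Dv$. The function $h$ is the sum of another such convolution and $\phi*(|\mathrm Dv|-\nu\cdot\mathrm Dv)$.

Below, norms are taken in $s$ at fixed $\tau$. A bar denotes the upper limit, as $\ell\to\infty$, of the average over $|\tau|\le\ell/2+R+1$. Use (8), the Cauchy–Schwarz inequality and
$$|\nu^\perp\cdot\mathrm Dv|^2\le2|\mathrm Dv|\,(|\mathrm Dv|-\nu\cdot\mathrm Dv).$$
They give

$$\overline{\|F\|_1}\le C,\qquad\overline{\|G\|_1}+\overline{\|h\|_1}\le C\sqrt{\bar e}.\tag{11}$$

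The sharp edge outside $\Sigma_\ell$ contributes $O(1/\ell)$ to these averages. Thus (11) also holds after shifts of $\tau$ that stay bounded as $\ell\to\infty$.

*Step 2: Reduction to a bound on $\|F\|_\infty$.* We have $F=\partial_s(\phi_1*v)$, where $\hat\phi_1=\hat\phi N_0/(i\xi)$. By Poisson summation, $\phi_1*v$ tends to $1$ as $s\to+\infty$, and it tends to $0$ as $s\to-\infty$. Hence $\int F\,ds=1$.

Since $F+h\ge0$, it follows that $\|F_+\|_1\le1+\|h\|_1$ and $|m-F_+|\le|h|$. The function $\Gamma(y)=\min\{y,y^2\}$ is $2$-Lipschitz on $[0,\infty)$, so
$$\int\Gamma(m)\,ds\le\min\{1,\|F\|_\infty\}\|F_+\|_1+2\|h\|_1\le\|F\|_\infty+3\|h\|_1 .$$
Also, $m\ge c|\mathrm Dv(x)|$ on a disc of fixed small radius around each lattice point $x$. The left side of (6) is therefore at most $C(\overline{\|F\|_\infty}+\sqrt{\bar e})$.

*Step 3: Dispersion.* Split $F$ smoothly into a part with $|\xi|\lesssim1/W$ and $O(\log W)$ dyadic parts $F_\theta$ with $|\xi|\asymp\theta$, where $1/W\le\theta\le1$. The first part is bounded by $C\|F\|_1/W$.

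On the dyadic block $\theta$, the kernels of $e^{-\tau\Lambda}$ and $N_0e^{-\tau\Lambda}$, for $\tau>0$, are bounded respectively by
$$C\theta\,\Omega(\theta^{k+1}\tau)\quad\text{and}\quad C\theta^2\,\Omega(\theta^{k+1}\tau).$$
For odd $k$, (9) gives this directly with $\Omega(y)=e^{-cy}$. For even $k$, it holds with $\Omega(y)=y^{-1/2}$ by van der Corput's lemma [13, Ch. VIII]. That lemma states that, on an interval where a real phase satisfies $|S''|\ge\lambda$,
$$\Big|\int e^{iS}a\Big|\le C\lambda^{-1/2}(\|a\|_\infty+\|a'\|_1).$$
Here $\lambda=c\tau\theta^{k-1}$. The factor $e^{-\tau\operatorname{Re}\Lambda}$ has variation at most one on each side of zero.

Apply Duhamel's formula to (10) over a time that depends on the block, namely $\tau_\theta=\theta^{1-k}W^2$. By (11),
$$\overline{\|F_\theta\|_\infty}\le C\theta\,\Omega(\theta^2W^2)+C\sqrt{\bar e}\int_0^{\tau_\theta}\theta^2\,\Omega(\theta^{k+1}\tau)\,d\tau .$$
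The first term is at most $C/W$. The integral is at most $C\theta^{1-k}$ for odd $k$, and at most $C\theta^{2-k}W$ for even $k$. Both are bounded by $CW^{k-1}$. Summing over the blocks proves (6). ∎

### C. Proof of Theorem 4

Put $\psi(y)=y-\varphi(y)$. By H3, on bounded intervals,

$$\psi(y)\asymp y^q\asymp-y^2\varphi''(y).\tag{12}$$

*Step 1: A wide profile.* Let $\Theta(y)=1/(1+e^{-y})$ and $v(x)=\Theta(x\cdot\nu/W)$, with $W$ large. Each derivative of $\Theta$ is bounded by a multiple of $\Theta'$, and bounded shifts change $\Theta'$ by a bounded factor. Hence H2 gives
$$\mathrm Dv=W^{-1}\Theta'\,(\nu+O(W^{-k})),\qquad|\mathrm Dv|\le(1+CW^{-2k})\,\nu\cdot\mathrm Dv .$$
As in (8), $\ell^{-1}\sum_{Q_\ell}\nu\cdot\mathrm Dv\to1$. Lemma 1(i) and (12) yield, for $t\le1$,
$$\sigma(t,\nu)\le t+CtW^{-2k}-ct^qW^{1-q}.$$
Take $W$ to be a large multiple of $t^{-(q-1)/(2k+1-q)}$. This gives $\Delta\ge ct^{2+\gamma}$ for $t\le1$. Convexity of $\Delta$ extends the bound to $t\le T$.

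*Step 2: Large gradients are of no use.* For a profile $v$, let $B=\{x\in\Sigma_\ell:|\mathrm Dv(x)|>M\}$. Start from the constant field $\nu$. Set its first component to zero on every row that meets $B$, and its second component to zero on every column that meets $B$.

The resulting field $z$ vanishes on $B$ and satisfies $|z|\le1$ and $\langle z\cdot\mathrm Dv\rangle=\langle z\cdot\mathrm D\chi_\nu\rangle$. Each row or column contributes a bounded amount to the last sum. Therefore
$$\langle|\mathrm Dv|1_{B^c}\rangle\ge1-C_0\langle1_B\rangle-O(1/\ell).$$

Choose $M=2C_0/\alpha$, and put
$$b_1=\langle|\mathrm Dv|1_B\rangle,\qquad b_2=\langle|\mathrm Dv|1_{B^c}\rangle-1+\tfrac\alpha2b_1 .$$
Then $b_2\ge-O(1/\ell)$ and $e(v)\le b_1+b_2+O(1/\ell)$. Since $\varphi(y)\ge\alpha y$,
$$\langle\varphi(t|\mathrm Dv|)\rangle+\langle\psi(t|\mathrm Dv|)1_{B^c}\rangle\ge t\big(1+b_2+\tfrac\alpha2b_1\big)\ge t\big(1+\tfrac\alpha2e(v)\big)-O(t/\ell).$$

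Now take a sequence of profiles attaining (4). Along it, $\langle|\mathrm Dv|\rangle\le1/\alpha+o(1)$, so we may assume $e(v)\to\bar e$. We obtain

$$\Delta(t,\nu)+\tfrac\alpha2t\bar e\le\liminf\langle\psi(t|\mathrm Dv|)1_{B^c}\rangle\le Ct^q\liminf\langle|\mathrm Dv|^q1_{B^c}\rangle\le Ct^q.\tag{13}$$

*Step 3: Curvature.* Along this sequence, the functions $t'\mapsto\langle\varphi(t'|\mathrm Dv|)\rangle$ are concave and uniformly Lipschitz. By (12), (13) and Step 1, their second derivatives on $[t/2,2t]$ are eventually at most $-ct^{-2}\Delta(t,\nu)\le-c't^\gamma$. A limit of these functions dominates $\sigma(\cdot,\nu)$ and equals it at $t$.

Let $\Psi''(t)=t^\gamma$ and let $c''>0$ be small. We have shown that $\sigma+c''\Psi$ is locally touched from above by a concave function at every point of $(0,T)$. It is therefore concave, which completes (i).

*Step 4: Proof of (ii).* It suffices to consider small $t$. Put $Z=\bar e+\Delta/t$, so that $0<Z\le Ct^{q-1}$. Hölder's inequality gives
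$$\langle|\mathrm Dv|^q1_{B^c}\rangle\le\langle|\mathrm Dv|\rangle^{2-q}\,\langle|\mathrm Dv|^21_{B^c}\rangle^{q-1}.$$
Insert this into (13), and apply Lemma 2 with $W=Z^{-1/(2k)}$. The result is
$$Z\le Ct^{q-1}\big(Z^{1/(2k)}\log(1/Z)\big)^{q-1}.$$
By (3), this implies $Z\le C_\varepsilon t^{1+\gamma-\varepsilon}$. ∎

### D. Proof of Lemma 3

*Compactness.* By H2, $(e^{i\xi}-1)/p(\xi)$ is analytic and periodic, so its Fourier coefficients are summable. With H4, this gives $\mathrm{TV}(f)\le C\Phi_n(f)$. The Sobolev–Poincaré inequality and H1 then bound $\|f\|_2$ in terms of $J_n(f)$.

Thus minimizers $f_n$ exist. Since $J_n(f_n)\le\|g\|^2$, a subsequence converges to some $u\in BV$, strongly in $L^1$ and weakly in $L^2$. We may assume that the measures $\mu_n=n^{-1}\sum_x\varphi(|\mathrm Df_n(x)|)\delta_{x/n}$ converge weakly to a measure $\mu$.

*Lower bound on jumps.* We use the blow-up method [14]. At $\mathcal H^1$-almost every $x\in S_u$, the density of $\mu$ with respect to length on $S_u$ is $\lim_{r\to0}\mu(x+Q_r)/r$, where $Q_r$ is oriented by $\nu_u(x)$. Let $r\to0$ along radii for which $\mu$ does not charge the boundary of the square, and take $n$ large for each $r$. Lemma 1(i), applied to $(f_n-u^-(x))/[u](x)$ with $\ell=nr$, shows that the density is at least $\sigma([u],\nu_u)$.

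*Lower bound on the diffuse part.* Fix $\varepsilon,r>0$ and a smooth vector field $Z$. The set $B_n=\{|\mathrm Df_n|>\varepsilon\}$ has at most $C_\varepsilon n$ points. Let $\omega_{n,1}=\min\{1,d/r\}$, where $d$ is the horizontal distance in $\mathbb T^2$ to the points of $B_n$ in the same pixel row. Define $\omega_{n,2}$ similarly with columns.

The field $z_n=(Z_1\omega_{n,1},Z_2\omega_{n,2})$ vanishes on $B_n$, so
$$\frac1n\sum z_n\cdot\mathrm Df_n\le\frac{\varepsilon}{\varphi(\varepsilon)}\int|Z|\,d\mu_n .$$
Its $j$th component is Lipschitz in the $j$th variable, uniformly in $n$. Summation by parts therefore allows us to replace $f_n$ by the pixel averages of $u$, with an error $o(1)$. The left side thus equals $\int z_n\cdot d\nabla u+o(1)$.

The first component of $\tilde\nabla u$ disintegrates into nonatomic measures on horizontal lines [10, Sec. 3.11]. Rows with more than $M$ points of $B_n$ have total width at most $C_\varepsilon/M$. On any other row, $\omega_{n,1}=1$ outside $M$ intervals of length $2r$. The same holds for columns. Choosing $M$ large and then $r$ small makes $\int(Z-z_n)\cdot d\tilde\nabla u$ small, uniformly in $n$.

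Letting $n\to\infty$, $r\to0$ and $\varepsilon\to0$, we get
$$\int Z\cdot d\tilde\nabla u\le\int|Z|\,d\mu+\int_{S_u}|Z|\,[u].$$
The diffuse and jump parts are mutually singular, so $\mu\ge|\tilde\nabla u|$. Altogether,
$$\liminf J_n(f_n)\ge\|Hu-g\|^2+\beta\mathcal E(u).$$

*Minimality.* By Lemma 1(iii), the energy of $u$ does not exceed that of any polygonal competitor.

By [15], a finite-valued $BV$ function on a square is an $L^1$ limit of polygonal functions with the same values, with convergence of $\int_{S_v}\vartheta(v^+,v^-,\nu_v)$ for every continuous $\vartheta$. Cut the torus along two lines that carry no variation and apply this result. The convergence is strict in $BV$, so the traces converge and the jumps created along the cuts tend to zero. Hence all finite-valued competitors are allowed.

For bounded $v\in BV$, the functions $t\lfloor v/t+\theta\rfloor$ are finite-valued and lie within $t$ of $v$. Their mean energy $\mathcal E$ over $\theta\in(0,1)$ is at most $\mathcal E(v)$. This follows from Jensen's inequality on $S_v$, and from the coarea formula and $\sigma\le t$ elsewhere. Truncation does not increase $\mathcal E$, so $u$ is minimal in all of $BV$.

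*Boundedness.* We argue as for total variation in [16]. Let $w=(u-M)_+$ and $\eta=H^*(Hu-g)$. Comparison with $u-w$ gives
$$\alpha\beta\,\mathrm{TV}(w)\le\big(2\|\eta1_{\{u>M\}}\|_2+\|H\|^2\|w\|_2\big)\|w\|_2 .$$
As $M\to\infty$, the bracket tends to zero, while $\|w\|_2\le C\,\mathrm{TV}(w)$. Thus $w=0$ for large $M$. The bound from below is symmetric. ∎

### E. Proof of Lemma 4

Let $s$ be uniform in $(b,b+t)$, and put $u_s=u-w+t1_{\{u>s\}}$. The difference $u_s-u$ is supported in $A$, with pointwise mean zero and variance $w(t-w)$. The mean increase of the data term is therefore at most $\|H_A\|^2\int w(t-w)$.

Outside $S_u$, the diffuse variation of $w$ is replaced by jumps of height $t$. By the coarea formula, their mean length is $\|\tilde\nabla w\|/t$. Theorem 4(i) shows that this lowers $\mathcal E$ on average by at least $ct^{1+\gamma_+}\|\tilde\nabla w\|$.

At a point of $S_u$, the new contrast is $[u]-[w]+t$ with probability $[w]/t$, and $[u]-[w]$ otherwise. Its mean is $[u]$. On the middle half of the interval between these two values, $\partial_t^2\sigma\le-ct^{\gamma_+}$. The Green function of that interval, with pole at $[u]$, is at least $[w](t-[w])/(4t)$ there. So the mean cost at this point falls by at least $ct^{\gamma_+}[w](t-[w])$.

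Minimality of $u$ now gives (7). ∎

### F. Proofs of Theorems 1 and 2

Put $F=w(t-w)$. Its jumps have size
$$[w]\,|t-w^+-w^-|\le[w](t-[w]).$$
Hence $\mathrm{TV}(F)$ is at most the left side of (7). If $0<|A|\le1/2$, the Sobolev inequality gives $0<\int F\le C|A|^{1/2}\,\mathrm{TV}(F)$. Thus every band with $|A|>0$ satisfies

$$|A|\ge\min\{1/2,\ c\beta^2\|H\|^{-4}t^{2\gamma_+}\}.\tag{14}$$

*Theorem 1.* Here $\gamma_+=0$. By (14), the number of disjoint open intervals meeting the essential range is bounded, however short they are. So $u$ is finite-valued.

Let $A$ be a region. Following the second-order test of [3], compare $u$ with $u\pm\varepsilon1_A$ and average the two inequalities. Since $\partial_t^2\sigma\le-c$, we obtain
$$c\beta\operatorname{Per}(A)\le\|H\|^2|A|.$$
The isoperimetric inequality then bounds the number of disjoint regions. Summing over the sets on which $u$ takes its different values bounds $\mathcal H^1(S_u)$.

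*Theorem 2.* Integrate (7) over $b\in\mathbb R$. We have
$$\int\|\tilde\nabla w\|\,db=t\|\tilde\nabla u\|,\qquad\int[w]\,db=t[u],\qquad\int w(t-w)\,db=t^3/6 .$$
Where $[u]\le t/2$, we also have $t-[w]\ge t/2$. Therefore $t^2V_u(t/2)\le C\|H\|^2\beta^{-1}t^{3-\gamma}$, which is (i).

Statement (ii) follows from (14). For $\gamma<1$, (iii) follows by letting $t\to0$ in (i).

Finally, let $\gamma=1$ and let $H$ be compact. Then $\varpi(\eta)=\sup_{|A|\le\eta}\|H_A\|$ tends to zero with $\eta$. Partition the gray axis into bands of length $t$. At most $1/\eta$ of them have $|A|>\eta$, and by the coarea formula their total variation tends to zero with $t$. Summing (7) over the other bands and letting $t\to0$ gives $\|\tilde\nabla u\|\le C\varpi(\eta)^2/\beta$. Let $\eta\to0$. ∎

### G. Proof of Theorem 3

We use level sets and density estimates, as is customary for total variation [17]. In Steps 1–4, constants do not depend on $\beta$.

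*Step 1: The data.* Fix $\gamma'\in(1/P,\gamma)$, and note that $P>1$. Choose a primitive vector $\mathbf m\in\mathbb Z^2$ whose direction $\nu$ is not exceptional in Theorem 4(ii). Apply part (ii) of that theorem near $\pm\nu$ and part (i) elsewhere. For small $t$ and every unit vector $\nu'$, this gives

$$\Delta(2t,\nu')/t\le Ct^{1+\gamma'}+\tfrac12(1-|\nu'\cdot\nu|).\tag{15}$$

Put $y(x)=6\operatorname{dist}(\mathbf m\cdot x,\mathbb Z)-1\in[-1,2]$. Let $U$ be bounded and nondecreasing on $[-1,2]$, constant on $[-1,-1/2]$ and on $[3/2,2]$, and such that

$$U(y')-U(y)\ge c(y'-y)^P\qquad(0\le y<y'\le1).\tag{16}$$

We specify $U$ in Step 5. Let $0\le\zeta\le1$ be smooth, equal to one on $[-1/2,3/2]$ and to zero near $-1$ and $2$. Define
$$z=\zeta(y)\frac{\nabla y}{|\nabla y|},\qquad u_0=\beta U(y),\qquad g=u_0-\frac\beta2\operatorname{div}z .$$
Let $u$ be a restored image. By Lemma 3 and truncation, $\|u\|_\infty\le\|g\|_\infty\le C\beta$.

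*Step 2: Inequalities for level sets.* Put $E_s=\{u>s\}$, $E_s^0=\{u_0>s\}$, and
$$w=\int_s^{s+\varepsilon}1_{E_{s'}}\,ds',\qquad w_0=\int_s^{s+\varepsilon}1_{E^0_{s'}}\,ds' .$$

For a $\mathcal C^1$ function $0\le\chi\le1$, Lemma 1(ii) gives
$$\mathcal E(u-\chi w)\le\mathcal E(u)-\alpha\int\chi\,d|\nabla w|+\int w|\nabla\chi| .$$
Use minimality, divide by $\varepsilon$, and let $\varepsilon\to0$ for a countable dense family of $\chi$. For almost every $s$ and all $\chi$,
$$\alpha\int\chi\,d|\nabla1_{E_s}|\le\int_{E_s}(|\nabla\chi|+C\chi).$$
The competitor $u+\chi(\varepsilon-w)$ gives the same inequality for the complement of $E_s$.

Taking $\chi=1$ shows that $\operatorname{Per}(E_s)\le C$. Radial cutoffs and the isoperimetric inequality show that $a(r)=|E_s\cap B(x,r)|$ satisfies $a'\ge c\sqrt a$ for almost every $r\le r_0$. Consequently,

$$|E_s\cap B(x,r)|\ge cr^2\qquad(r\le r_0)\tag{17}$$

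at every point of the essential closure of $E_s$, and likewise for the complement.

Next define
$$X(s)=\operatorname{Per}(E_s)-\int z\cdot d\nabla1_{E_s}+\frac2\beta\int_{E_s\triangle E_s^0}|u_0-s|,$$
and compare $u$ with $u-w+w_0$. Since $\sigma$ is $1$-Lipschitz and $\Delta$ is convex and nonnegative,
$$\mathcal E(u-w+w_0)-\mathcal E(u)\le\mathrm{TV}(w_0)-\mathrm{TV}(w)+\int_{S_u}[w]\frac{\Delta(2[u],\nu_u)}{[u]} .$$
Because $(u-s)(1_{E^0_s}-1_{E_s})\le0$ at every level, the data term increases by at most
$$2\int_s^{s+\varepsilon}\!\!\int(s'-g)(1_{E^0_{s'}}-1_{E_{s'}})\,dx\,ds'+\varepsilon^2 .$$

Insert the definition of $g$, and use $\int z\cdot d\nabla1_{E_s^0}=\operatorname{Per}(E_s^0)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields, for almost every $s$,
$$X(s)\le\int_{\{u^-<s<u^+\}}\frac{\Delta(2[u],\nu_u)}{[u]} .$$
The last term of (15) contributes at most $X(s)/2$ to this integral. Let $t(s)$ be the supremum of $[u]$ on $\{u^-<s<u^+\}$, taken as zero if this set is empty. Then

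$$X(s)\le C\,t(s)^{1+\gamma'}.\tag{18}$$

*Step 3: Position of a level line.* For $\beta U(0^+)<s<\beta U(1^-)$, put $Y(s)=\sup\{y:\beta U(y)\le s\}$. By (16), $Y$ is continuous. We claim that, for almost every $s$ with $Y(s)\in(1/4,3/4)$, and up to a null set,

$$E_s\triangle E^0_s\subset\big\{|y-Y(s)|\le CX(s)^{1/(1+P)}\big\}.\tag{19}$$

Let $x$ lie in the essential closure of the left side, and put $\delta=|y(x)-Y(s)|$. We treat the case $y(x)<Y(s)$; the other case uses the complement of $E_s$. By (17), the closed lines $\{\mathbf m\cdot x'=\text{const}\}$ that meet $E_s\cap B(x,c\delta)$ in positive length form a family of measure at least $c'\delta$.

If half of these lines lie in $E_s$, then (16) and the last term of $X(s)$ give $X(s)\ge c\delta^{1+P}$. Otherwise $1_{E_s}$ is nonconstant on half of them, and
$$c\delta^2\le\Big(\int|\nu^\perp\cdot\nabla1_{E_s}|\Big)^2\le2\operatorname{Per}(E_s)X(s).$$
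Since $P>1$ and $\delta\le3$, both cases prove (19).

*Step 4: Induction over scales.* For $j\ge1$, let $\mathcal I_j$ be a family of disjoint open intervals, on each of which $U$ oscillates by at most $C_12^{-jP}$. Enlarge $C_1$ so that $[u]\le C_1\beta$, and put
$$t_j=C_1\beta2^{-jP},\qquad\delta_j=C_2\,t_j^{(1+\gamma')/(1+P)},$$
where $C_2$ is the constant resulting from (18) and (19). Since $P\gamma'>1$, the sum $\sum_j2^j\delta_j$ is finite and tends to zero with $\beta$. Define $G_0=(1/4,3/4)$ and
$$G_j=\Big\{y:\ [y-3\delta_{j-1},\,y+3\delta_{j-1}]\subset G_{j-1}\cap\textstyle\bigcup\mathcal I_j\Big\}.$$

We prove that, for almost every $s$ with $Y(s)\in G_j$,

$$t(s)\le t_j\qquad\text{and}\qquad E_s\triangle E_s^0\subset\{|y-Y(s)|\le\delta_j\}.\tag{20}$$

By (18) and (19), the first assertion implies the second. It holds for $j=0$.

Suppose that (20) holds for $j-1$. Let $Y(s)\in G_j$ and $u^-(x)<s<u^+(x)$. For every $s'$ in this jump, $E_{s'}$ has density $1/2$ at $x$. Hence $|y(x)-Y(s')|\le\delta_{j-1}$ for almost every such $s'$ with $Y(s')\in G_{j-1}$, and then for all of them by continuity.

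The jump therefore contains no level $s'$ with $2\delta_{j-1}<|Y(s')-Y(s)|<3\delta_{j-1}$. By continuity of $Y$, all its levels satisfy $|Y(s')-Y(s)|\le2\delta_{j-1}$. This range of positions lies within one interval of $\mathcal I_j$, so $[u](x)\le t_j$. The induction is complete.

*Step 5: Choice of $U$.* For (i), let $U$ be the pure jump function with a jump of size $2^{-jP}$ at each odd multiple of $2^{-j}$ in $(0,1)$, for all $j\ge1$. It is bounded and satisfies (16). Take for $\mathcal I_j$ the open dyadic intervals of length $2^{-j}$.

Each $G_j$ consists of at most $2^j$ intervals, and $|G_{j-1}\setminus G_j|\le6\cdot2^j\delta_{j-1}$. For small $\beta$, the set $G=\bigcap_jG_j$ thus has measure at least $1/4$. Put $K=\{x:y(x)\in G\}$.

For $x\in K$, apply (20) to two levels whose positions $Y$ lie on either side of $y(x)$, at distances between $\delta_j$ and $3\delta_j$. These levels can be taken from a fixed countable dense set on which (20) holds. It follows that $|u-u_0|\le t_j$ almost everywhere on $K$, for every $j$. Hence $u=u_0=g$ on $K$. Since $U$ is strictly increasing on $(0,1)$, no value is taken there on a set of positive area.

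By (16) and Jensen's inequality, the levels with $Y(s)\in G_j$ have measure at least $c\beta2^{j(1-P)}$. For almost all of them, (20) gives $\operatorname{Per}(E_s)\ge c$ and $t(s)\le t_j$. The coarea formula then yields $V_u(t_j)\ge c\beta2^{j(1-P)}$. As $V_u$ is nondecreasing, this proves (i).

For (ii), replace $P$ by a larger odd integer. Let $U(y)=(y-1/2)^P$ on $[0,1]$, extended smoothly as required in Step 1. Then $g$ is smooth and (16) holds. Let $\mathcal I_j$ consist of the single interval $|y-1/2|<2^{-j-2}$.

For small $\beta$, induction shows that $G_j$ contains the interval $|y-1/2|<2^{-j-3}$. By (20), $u$ has at least $c\,2^{-j}/\delta_j$ essentially different sets $E_s$. This number tends to infinity with $j$, so $u$ is not finite-valued. ∎
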